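# The Exact Rate of Normal Approximation in Spatial Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Yao proved that the local linear modal estimator of a mixing random field is asymptotically normal. We strengthen their theorem to a Berry–Esseen bound and an Edgeworth expansion over convex sets, on sampling regions of any shape. The error density is assumed to be smooth and nondegenerate at its mode, and the bound tends to zero under their mixing and bandwidth conditions. The approximation can be much more accurate than the Bahadur representation suggests. At the optimal bandwidths the standardized Bahadur remainder has order $n^{-1/(d+7)}$. The approximation error is nevertheless $O(n^{-2/(d+7)})$, provided the mixing exponent exceeds an explicit threshold and, when $d=1$, the pair densities are Hölder continuous of order $1/2$. For a symmetric kernel and an error density with nonzero third derivative at the mode, this rate is exact, and we find the asymptotic distance from the estimated mode to the nearest normal law. Under superpolynomial mixing and mild global conditions, the results also hold for the unrestricted maximizer.

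*Key words and phrases:* Berry–Esseen bound, Edgeworth expansion, Kac–Rice formula, Local linear, Modal regression, Spatial process.

## 1. Introduction

When a response is skewed, its conditional mode describes a typical outcome better than its conditional mean. Kernel estimation of a mode goes back to Parzen (1962) and Eddy (1980). For regression with independent data, Yao and Xiang (2016) proved asymptotic normality of local polynomial modal estimators, while Chen et al. (2016) and Zhang et al. (2023) developed Gaussian and bootstrap approximations for other estimators of the mode. For dependent data, consistency and rates of convergence were studied by Dabo-Niang et al. (2014) and Yuan and Spindler (2022).

The work closest to ours is Wang and Yao (to appear), henceforth WY. They observe a random field $\{(Y_{\mathbf i},\mathbf X_{\mathbf i})\}$, $\mathbf X_{\mathbf i}\in\mathbb R^d$, at $n$ sites forming a rectangle in $\mathbb Z^N$. They smooth the response with bandwidth $h_1$ and the covariates with bandwidth $h_2$. Put
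$$r=(nh_2^dh_1^3)^{1/2},\qquad \lambda=nh_2^dh_1^5 .$$
Their Theorem 2.2 states that the local linear modal estimator is asymptotically normal at rate $r$ when $\lambda\to\infty$ and $r(h_1^2+h_2^2)=O(1)$. It gives no bound on the approximation error. We know of no sharp bound for this estimator, even for independent data.

The usual route to such a bound is linearization. Here the standardized Bahadur remainder has exact order $\lambda^{-1/2}$, which is $n^{-1/14}$ for $d=1$ and bandwidths of the order recommended by WY. Bounds that contain the size of this remainder, including the general theorem of Shao and Zhang (2022) for independent data, can do no better.

We show that the remainder has almost no effect on the distribution. Our results are as follows.

1. The error over convex sets is $O(r^{-1}+e^{-c\lambda}+\delta^{1-\eta})$ for every $\eta>0$, where $\delta$ is an explicit quantity governed by the dependence and the local sample size (Theorem 2.1). For an error density that is smooth and nondegenerate at its mode, this contains the theorem of WY and extends it to arbitrary regions. We also identify the term of order $r^{-1}$.
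2. When the other two terms are negligible, the kernel is symmetric and the third derivative of the error density at the mode is nonzero, the rate $r^{-1}=h_1\lambda^{-1/2}$ is exact. No centering or scaling improves it (Theorem 2.2). Corollary 2.1 gives explicit conditions for the other terms to be negligible.
3. WY treat a consistent local maximizer. Under superpolynomial mixing and mild global conditions, our results hold for the global maximizer, and the term $e^{-c\lambda}$ is sharp up to the value of $c$ (Theorem 2.3).

For a scalar parameter, one can avoid linearization by inverting a monotone estimating equation, as Lahiri and Sun (2009) do for quantiles. Since our parameter is a vector, we use instead the Kac–Rice representation of the density of an M-estimator; see Field (1982), Skovgaard (1990) and Almudevar et al. (2000). Kac–Rice formulas have also been used to count modes of density estimators (Geshkovski et al., 2024) and to locate peaks in Gaussian noise (Green and Taylor, 2025). We combine the representation with a Gaussian determinant identity (Adler and Taylor, 2007, Section 11.6) and with the method of Tikhomirov (1980), which Guyon and Richardson (1984) adapted to fields. The new observation is that the identity cancels the effect of the random Hessian of the modal criterion to every order in $\lambda^{-1/2}$.

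Section 2 states the results, Section 3 gives an example, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2. Normal Approximation of the Local Linear Modal Estimator

### 2.1 Model Framework

Let $\{(Y_{\mathbf i},\mathbf X_{\mathbf i}):\mathbf i\in\mathbb Z^N\}$ be strictly stationary, with
$$Y_{\mathbf i}=m(\mathbf X_{\mathbf i})+\varepsilon_{\mathbf i},\qquad Mode(\varepsilon_{\mathbf i}\mid\mathbf X_{\mathbf i})=0 .$$
The field is observed on an arbitrary set $I_n$ of $n$ sites. We write $f$ for the density of $\mathbf X_{\mathbf i}$ and $g(\cdot\mid\mathbf x')$ for the conditional density of $\varepsilon_{\mathbf i}$. The target point $\mathbf x$ is fixed, and $g_k=g^{(k)}(0\mid\mathbf x)$.

For sets of sites $E,E'$, let $\alpha(E,E')=\sup|P(A\cap A')-P(A)P(A')|$, where $A$ and $A'$ are determined by the observations on $E$ and $E'$ respectively.

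### 2.2 Local Linear Modal Estimation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_V$ be the $\mathcal N(0,V)$ density. Set
$$D=d+1,\qquad p=h_1h_2^d,\qquad M=np,$$
so that $r=h_1\sqrt M$ and $\sqrt\lambda=h_1r$. Write $U=(1,u^T)^T$ for $u\in\mathbb R^d$. Let $u_{\mathbf i}=(\mathbf X_{\mathbf i}-\mathbf x)/h_2$, $U_{\mathbf i}=(1,u_{\mathbf i}^T)^T$ and $K_{\mathbf i}=K(u_{\mathbf i})$. With the slope multiplied by $h_2$, the criterion of WY is
$$Q_n(\theta)=\frac1M\sum_{\mathbf i\in I_n}K_{\mathbf i}\,\phi(e_{\mathbf i}(\theta)),\qquad e_{\mathbf i}(\theta)=\frac{Y_{\mathbf i}-\theta^TU_{\mathbf i}}{h_1}.\tag{2.1}$$
Its target is $\theta_0=(m(\mathbf x),h_2m^{(1)}(\mathbf x)^T)^T$. We put
$$\bar Q=\mathbb EQ_n,\qquad \Omega(\theta)=p^{-1}\mathbb E[K_{\mathbf i}^2\phi'(e_{\mathbf i}(\theta))^2U_{\mathbf i}U_{\mathbf i}^T].$$

### 2.3 Asymptotic Properties

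The symbol $|\cdot|$ denotes the Euclidean norm of a vector or array. Positive constants $c,C$ do not depend on $n$, and inequalities are asserted for all large $n$.

**C1** $K$ is a bounded probability density with compact support. Near $\mathbf x$, $m$ is twice continuously differentiable and $f$ is continuous and positive.

**C2** For a neighborhood $\mathcal X$ of $\mathbf x$, $g(e\mid\mathbf x')$ is bounded on $\mathbb R\times\mathcal X$ and is maximized at $e=0$. It and its first three derivatives in $e$ are jointly continuous near $(0,\mathbf x)$, and $g_2<0$.

**C3** For $\mathbf i\ne\mathbf j$, the vector $(\varepsilon_{\mathbf i},\mathbf X_{\mathbf i},\varepsilon_{\mathbf j},\mathbf X_{\mathbf j})$ has a density on $(\mathbb R\times\mathcal X)^2$. These densities are uniformly bounded, and uniformly Hölder of order $\gamma\in[0,1]$ in the first argument. For $\gamma=0$ only boundedness is required.

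**C4** $\alpha(E,E')\le C\min(\mathrm{Card}\,E,\mathrm{Card}\,E')\,\varphi(\mathrm{dist}(E,E'))$, where $\varphi$ is nonincreasing and $\varphi(t)\le Ct^{-\mu}$ for some $\mu>2N$.

**C5** The bandwidths are deterministic, $h_1,h_2\to0$, $h_2^2=O(h_1)$ and $\liminf\lambda>0$. For some integers $q=q_n\ge1$,
$$\delta:=\max\Big\{q^NM^{-1/2},\ \{n\varphi(q)\}^{1/D},\ p^{1-2N/\mu}h_1^{\gamma(1-N/\mu)}\Big\}\to0 .\tag{2.2}$$

Define $S=\int KUU^Tdu$, $\Sigma=\int K^2UU^Tdu$ and $\kappa=g_3/g_2$. The asymptotic bias and variance in WY are
$$b_n=\frac12S^{-1}\!\int KU\{h_2^2u^Tm^{(2)}(\mathbf x)u-\kappa h_1^2\}\,du,\qquad V=\frac{g_0}{4\sqrt\pi f(\mathbf x)g_2^2}\,S^{-1}\Sigma S^{-1}.$$

**Lemma 2.1.** *Assume C1, C2 and $h_1,h_2\to0$. There are $\epsilon_0,c_0>0$ such that $-\nabla^2\bar Q\succeq2c_0\mathrm I$ on the ball $|\theta-\theta_0|\le2\epsilon_0$. The maximizer of $\bar Q$ on this ball is*
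$$\theta_n=\theta_0+b_n+o(h_1^2+h_2^2).$$
*With $H_n=-\nabla^2\bar Q(\theta_n)$ and $\Omega_n=\Omega(\theta_n)$, we have $V_n:=H_n^{-1}\Omega_nH_n^{-1}\to V$.*

Let $\hat\theta$ be a measurable maximizer of $Q_n$ on $\mathcal B_n=\{|\theta-\theta_n|\le h_1\}$, and let $\hat m(\mathbf x)$ be its first coordinate. Theorem 2.3 removes this localization. Put $Z_n=r(\hat\theta-\theta_n)$, and define
$$\Psi(z)=-r\nabla\bar Q(\theta_n+z/r),\qquad \pi_n(z)=\phi_{\Omega_n}(\Psi(z))\det\Psi'(z)\,1\{|z|\le\sqrt\lambda\},$$
$$B(z)=\frac\kappa2S^{-1}\int KU(U^Tz)^2du .$$

The function $\pi_n$ involves the expected Hessian but not its fluctuations. The next lemma, a known identity, is the reason they can be ignored. It is relevant because each summand of (2.1) has a Hessian proportional to $U_{\mathbf i}U_{\mathbf i}^T$.

**Lemma 2.2.** *Let $J$ be a centered Gaussian symmetric matrix such that $\mathbb EJ_{ab}J_{cd}$ is invariant under all permutations of $a,b,c,d$. Then $\mathbb E\det(H+J)=\det H$ for every fixed matrix $H$.*

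**Theorem 2.1.** *Assume C1–C5, fix $\eta\in(0,1)$, and let $\mathcal C$ be the class of convex Borel subsets of $\mathbb R^D$. For some $c>0$, the following hold with $\mathcal R_n=e^{-c\lambda}+\delta^{1-\eta}$.*

*i. With probability at least $1-C\mathcal R_n$, $\hat\theta$ is the only critical point and the only maximizer of $Q_n$ in $\mathcal B_n$. Moreover,*
$$\sup_{A\in\mathcal C}\Big|P(Z_n\in A)-\int_A\pi_n\Big|\le C\mathcal R_n .$$

*ii. Uniformly in $A\in\mathcal C$,*
$$P(Z_n\in A)=\int_A\phi_{V_n}+\frac1r\int_A\operatorname{div}(\phi_VB)+o(r^{-1})+O(\mathcal R_n).$$
*In particular,*
$$\Delta_n:=\sup_{A\in\mathcal C}\Big|P(Z_n\in A)-\int_A\phi_{V_n}\Big|\le C(r^{-1}+e^{-c\lambda}+\delta^{1-\eta}).$$

**Remark 2.1.** Condition C2 makes explicit the regularity of $g$ behind the bias and variance formulas of WY. Their hypotheses imply C1 and C3–C5 with $\gamma=0$. Indeed, their C5 forces $\mu>2N$, their C6 gives $q^N=o(\sqrt M)$ and $n\varphi(q)\to0$, and their bandwidths satisfy $h_2^2/h_1=O(\lambda^{-1/2})$. Their maximizers lie within $O_p(1/r)=o_p(h_1)$ of $\theta_n$, and so equal $\hat\theta$ with probability tending to one. Theorem 2.1 therefore yields their conclusion $r(\hat\theta-\theta_0-b_n)\xrightarrow{d}\mathcal N(0,V)$. It does so without their C7 and without rectangular sampling.

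**Remark 2.2.** If C1–C5 hold and $\lambda\to\infty$, then
$$\sqrt\lambda\,\{Z_n-rH_n^{-1}\nabla Q_n(\theta_n)\}\xrightarrow{d}H^{-1}JH^{-1}G.\tag{2.3}$$
Here $H=\lim H_n$, and $G$ and $J$ are an independent nondegenerate Gaussian vector and symmetric matrix. The Bahadur remainder thus has exact order $\lambda^{-1/2}$.

For the next result, let $\sigma_n^2$ and $\sigma^2$ be the first diagonal entries of $V_n$ and $V$. Let $\theta_{n,0}$ and $b_{n,0}$ be the first coordinates of $\theta_n$ and $b_n$.

**Theorem 2.2.** *Assume C1–C5, $K(u)=K(-u)$, and $\mathcal R_n=o(1/r)$ for some $\eta$.*

*i. Uniformly in $y$,*
$$P\Big(\frac{r(\hat m(\mathbf x)-\theta_{n,0})}{\sigma_n}\le y\Big)=\Phi(y)+\frac{\kappa}{2r\sigma}\{\sigma^2(y^2-1)+\operatorname{tr}(SV)\}\phi(y)+o(r^{-1}).$$

*ii. If $\omega=0.2784\ldots$ solves $\omega e^{\omega}=e^{-1}$, then*
$$r\inf_{a\in\mathbb R,\,s>0}\ \sup_y|P(\hat m(\mathbf x)\le a+sy)-\Phi(y)|\to\frac{\omega}{\sqrt{2\pi}}\,|\kappa|\,\sigma .$$

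*iii. Suppose also that $r(h_1^2+h_2^2)=O(1)$, that $m$ and $f$ are $C^5$ near $\mathbf x$, and that $g$ is jointly $C^5$ near $(0,\mathbf x)$. Then the centering and scaling of WY achieve the rate:*
$$\sup_y\big|P\big(r\{\hat m(\mathbf x)-m(\mathbf x)-b_{n,0}\}\le\sigma y\big)-\Phi(y)\big|=O(r^{-1}).$$

We now turn to a measurable maximizer $\check\theta$ of $Q_n$ over all of $\mathbb R^D$, set to zero if none exists.

**C6** $\varphi(t)=O(t^{-k})$ for every $k$. For some $a>0$, we have $\delta\le n^{-a}$ and $\mathbb E[|Y_{\mathbf i}|^a1\{\mathbf X_{\mathbf i}\in\mathcal X\}]<\infty$. For every $\epsilon>0$,
$$\limsup_{\mathbf x'\to\mathbf x}\ \sup_{|e|\ge\epsilon}g(e\mid\mathbf x')<g_0 .$$

Under this mixing rate, the requirement on $\delta$ can be met whenever $h_1$ is bounded by a negative power of $n$.

**Theorem 2.3.** *Under C1–C6, $P(\check\theta\ne\hat\theta)\le C\mathcal R_n$, after decreasing $c$ if necessary. Hence the distributional approximations of Theorems 2.1 and 2.2 hold for $\check\theta$. If $\check\Delta_n$ is the analogue of $\Delta_n$ for $\check\theta$, then*
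$$ce^{-C\lambda}-C\delta^{1-\eta}\le\check\Delta_n\le C(r^{-1}+e^{-c\lambda}+\delta^{1-\eta}).$$
*In particular, $-\log\check\Delta_n\asymp\lambda$ when $\lambda\to\infty$ and $\lambda=o(\log n)$.*

### 2.4 Optimal and Undersmoothing Bandwidths

**Corollary 2.1.** *Assume C1–C4 with $\mu>3N(d+3)$, and with $\gamma\ge1/2$ if $d=1$. Let $h_1\asymp h_2$, $nh_1^{d+7}=O(1)$ and $\lambda/\log n\to\infty$. Then C5 holds and $\mathcal R_n=o(1/r)$ for suitable $q$ and $\eta$. Hence $\Delta_n=O(1/r)$. If $K$ is symmetric and $g_3\ne0$, then $\Delta_n\asymp1/r$.*

Up to a logarithm, this covers all bandwidths of equal order allowed by WY. The table compares the two orders under the conditions of the corollary.

| Order of $h_1,h_2$ | Bahadur remainder | Approximation error |
|---|---|---|
| $n^{-1/(d+7)}$ (MSE-optimal) | $n^{-1/(d+7)}$ | $n^{-2/(d+7)}$ |
| $n^{-1/(d+6)}$ (used by WY) | $n^{-1/(2d+12)}$ | $n^{-3/(2d+12)}$ |
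| $(n^{-1}\log^2n)^{1/(d+5)}$ | $1/\log n$ | $h_1/\log n$ |

The approximation by $\pi_n$ can be more accurate still. Suppose that $\varphi$ decays faster than every power and $d+\gamma\ge2$. At the optimal bandwidths, taking $q$ to be a small power of $n$ and $\eta$ small gives $\mathcal R_n=O(n^{-3/(d+7)+\epsilon})$ for any $\epsilon>0$.

## 3. An Example

Let $d\ge2$, let $m$ be smooth and let $K$ be symmetric. Let the $\mathbf X_{\mathbf i}$ be independent and uniform on a unit cube with interior point $\mathbf x$. Take standard exponential variables $\xi_{\mathbf j}$, independent of each other and of the covariates. For a fixed set $E$ of $k\ge2$ sites, put
$$\varepsilon_{\mathbf i}=\sum_{\mathbf j\in\mathbf i+E}\xi_{\mathbf j}-(k-1).$$

These errors have a shifted gamma law with mode zero and a finite range of dependence. Each of two distinct translates of $E$ contains a site missing from the other, so the pair densities are bounded. Here $g_2=-g_0/(k-1)$ and $\kappa=-2/(k-1)$. For all bandwidths in Corollary 2.1, Theorems 2.2 and 2.3 apply. The Kolmogorov distance from the globally estimated mode to the nearest normal law is asymptotic to
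$$\frac{\omega}{\sqrt{2\pi}}\Big(\frac{\int K^2}{\sqrt\pi\,g_0\,nh_2^dh_1^3}\Big)^{1/2}.$$

## 4. Concluding Remarks

Under the conditions of Corollary 2.1, the error of the normal approximation is at most of the order of the standard error itself, as in regular parametric models. The term of that order comes from the asymmetry of the error density at its mode, and the noisy Hessian does not contribute to it.

The exact rate is proved under faster mixing than the central limit theorem needs, and we do not claim that the threshold $3N(d+3)$ is optimal. The results concern deterministic bandwidths and normalizations. Estimating the variance introduces a further error that is not studied here.

## Supplementary Material: Technical Proofs

We use three standard facts.

- If $\xi,\xi'$ are bounded complex variables determined by the sites in $E,E'$, then $|\mathbb E\xi\xi'-\mathbb E\xi\,\mathbb E\xi'|\le16\alpha(E,E')\|\xi\|_\infty\|\xi'\|_\infty$ (Rio, 2017, Chapter 1).
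- For independent centered variables, Rosenthal's inequality gives $\mathbb E(\sum\xi_i)^{2k}\le C_k\{(\sum\mathbb E\xi_i^2)^k+\sum\mathbb E\xi_i^{2k}\}$.
- The $\epsilon$-neighborhood of the boundary of a convex set has standard Gaussian measure at most $C_D\epsilon$ (Bhattacharya and Ranga Rao, 1976, Section 3).

### S1. Moments, and Proofs of Lemmas 2.1 and 2.2

Put $w(e,\mathbf x')=g(e\mid\mathbf x')f(\mathbf x')$ and
$$R(u)=m(\mathbf x+h_2u)-\theta_0^TU=\tfrac12h_2^2u^Tm^{(2)}(\mathbf x)u+o(h_2^2).$$
Let $b$ be bounded and vanish off the support of $K$, and let $\ell$ be a product of derivatives of $\phi$. A change of variables gives
$$p^{-1}\mathbb E[b(u_{\mathbf i})\ell(e_{\mathbf i}(\theta))]=\iint b(u)\ell(s)\,w\big(h_1s+(\theta-\theta_0)^TU-R(u),\mathbf x+h_2u\big)\,ds\,du.\tag{S.1}$$

Choose $\epsilon_0$ so small that, for $\mathbf x'$ near $\mathbf x$ and $|e|\le4\epsilon_0\max_{\operatorname{supp}K}|U|$, the function $w$ has the smoothness of C2, with $w\ge c$ and $\partial_e^2w\le-c$. Multiply $w$ by a smooth cutoff in $e$ that is supported in this interval and equals one on its middle three quarters. For $|\theta-\theta_0|\le2\epsilon_0$, this changes (S.1) and its $\theta$-derivatives by $O(e^{-c/h_1^2})$, because $\ell$ has Gaussian tails. For such $\theta$ we may therefore take $w$ to have three bounded derivatives in $e$, with $|\partial_ew|\le C|e|$.

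**Proof of Lemma 2.1.** By (S.1), $\nabla^k\bar Q=\iint KU^{\otimes k}\phi\,\partial_e^kw$ for $k\le3$. Since $S$ is positive definite, the bound on the Hessian follows. As $n\to\infty$ and $\theta-\theta_0\to0$, dominated convergence gives
$$-\nabla^2\bar Q\to H:=-f(\mathbf x)g_2S,\qquad \nabla^3\bar Q\to f(\mathbf x)g_3\!\int KU^{\otimes3},\qquad \Omega(\theta)\to\frac{f(\mathbf x)g_0}{4\sqrt\pi}\Sigma.\tag{S.2}$$
Expanding $\partial_ew$ to second order at $e=0$ gives $\nabla\bar Q(\theta_0)=Hb_n+o(h_1^2+h_2^2)$. Strong concavity and (S.2) now give the remaining assertions. ∎

From now on assume C1–C5. For $\theta\in\mathcal B_n$, the first argument of $w$ in (S.1) is $O(h_1(1+|s|))$. Using $|\partial_ew|\le C|e|$ and $\int\phi'\phi''=0$, we obtain
$$|\Omega(\theta)-\Omega_n|\le Ch_1|\theta-\theta_n|,\qquad p^{-1}\big|\mathbb E[K_{\mathbf i}^2(\phi'\phi'')(e_{\mathbf i}(\theta))U_{\mathbf i}^{\otimes3}]\big|\le Ch_1^2.\tag{S.3}$$

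Next let $|\theta-\theta_0|\le2\epsilon_0$, and let $\zeta_{\mathbf i}$ be a sum of a fixed number of terms $b(u_{\mathbf i})\phi^{(l)}(e_{\mathbf i}(\theta))$. Then $|\zeta_{\mathbf i}|\le C$ and $\mathbb E|\zeta_{\mathbf i}|\le Cp$. By C3 and C4,
$$|\mathrm{Cov}(\zeta_{\mathbf i},\zeta_{\mathbf j})|\le C\min(p^2,|\mathbf i-\mathbf j|^{-\mu}),\qquad\mathbf i\ne\mathbf j.$$

If all $l\ge1$, then $\int\phi^{(l)}=0$. In (S.1) and in its two-site analogue we may then subtract the value of the density at $s=0$. This gives $|\mathbb E\zeta_{\mathbf i}|\le Cph_1$ and replaces $p^2$ by $p^2h_1^\gamma$ above. Since $\sum_{\mathbf j\ne0}\min(y,|\mathbf j|^{-\mu})\le Cy^{1-N/\mu}$, it follows that
$$(\mathbb E\zeta_{\mathbf i})^2+\sum_{\mathbf j\ne\mathbf i}|\mathrm{Cov}(\zeta_{\mathbf i},\zeta_{\mathbf j})|=\begin{cases}o(p)&\text{always},\\ O(p\delta)&\text{if all }l\ge1.\end{cases}\tag{S.4}$$

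**Proof of Lemma 2.2.** Regard the determinant as a polynomial in $D^2$ free entries. Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\det(H+\sqrt sJ)=\frac12\sum_{a,b,c,d}\mathbb E[J_{ab}J_{cd}]\ \mathbb E[(\partial_{ab}\partial_{cd}\det)(H+\sqrt sJ)].$$
Exchanging $b$ and $d$ preserves the first factor and changes the sign of the second. The sum is therefore zero. ∎

### S2. Sums over the Field

**Lemma S.1.** *Let $T=\sum_{\mathbf i\in I_n}\xi_{\mathbf i}$, where $\xi_{\mathbf i}$ is a centered real function of $(Y_{\mathbf i},\mathbf X_{\mathbf i})$. Suppose that*
$$|\xi_{\mathbf i}|\le C_0M^{-1/2},\qquad\sum_{\mathbf j}|\mathbb E\xi_{\mathbf i}\xi_{\mathbf j}|\le\frac{C_0}n,\qquad v:=\sum_{|\mathbf i-\mathbf j|\le q}\mathbb E\xi_{\mathbf i}\xi_{\mathbf j}\ge\frac1{C_0}.$$
*Then, for each $\eta\in(0,1)$ and uniformly over such arrays,*
$$|\mathbb Ee^{isT}-e^{-vs^2/2}|\le C\delta s^2e^{-cs^2}+C\delta^{D+1},\qquad|s|\le\delta^{\eta-1},\tag{S.5}$$
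$$\mathbb E(|T|-y)_+\le C(e^{-cy^2}+\delta^{1-\eta}),\qquad y\ge0.\tag{S.6}$$

**Proof.** We follow Tikhomirov's method. Let $0\le s\le\delta^{\eta-1}$, $\beta=s\delta\le\delta^\eta$ and $\psi=\mathbb Ee^{isT}$. Fix an integer $k$ with $\eta(k-1)\ge D+2$. For a site $\mathbf j$, put $T_0=T$ and, for $l\ge1$,
$$T_l=\sum_{|\mathbf i-\mathbf j|>lq}\xi_{\mathbf i},\qquad\psi_l=\mathbb Ee^{isT_l},\qquad\varrho_l=e^{is(T_{l-1}-T_l)}-1 .$$
For bounded $l$, we have $s|T-T_l|+|\varrho_l|\le C\beta$ and $\mathbb E|\varrho_l|^2\le Cs^2q^N/n$. Telescoping gives
$$e^{isT_l}=\sum_{t=l+1}^{l+k}\varrho_{l+1}\cdots\varrho_{t-1}e^{isT_t}+\varrho_{l+1}\cdots\varrho_{l+k}e^{isT_{l+k}}.\tag{S.7}$$
If $\xi$ depends only on sites within distance $(t-1)q$ of $\mathbf j$, then
$$|\mathbb E\xi e^{isT_t}-\psi_t\mathbb E\xi|\le C\|\xi\|_\infty q^N\varphi(q).\tag{S.8}$$

Insert (S.7) into $\psi-\psi_l=\mathbb E[(e^{is(T-T_l)}-1)e^{isT_l}]$ and apply (S.8). The result is
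$$|\psi-\psi_l|\le C\Big\{\beta|\psi|+\beta\max_{l<t\le l+k}|\psi-\psi_t|+\beta^k+q^N\varphi(q)\Big\}.$$
Iterating $k$ times and using $|\psi-\psi_t|\le2$ at the last step gives
$$|\psi-\psi_l|\le C\{\beta|\psi|+\beta^k+q^N\varphi(q)\},\qquad l\le k.\tag{S.9}$$

Now insert (S.7) with $l=0$ into $\psi'=i\sum_{\mathbf j}\mathbb E\xi_{\mathbf j}e^{isT}$. The coefficients satisfy $\mathbb E\xi_{\mathbf j}=0$,
$$\mathbb E\xi_{\mathbf j}\varrho_1=is\,\mathbb E\xi_{\mathbf j}(T-T_1)+O(s\beta/n),\qquad \mathbb E|\xi_{\mathbf j}\varrho_1\cdots\varrho_l|\le Cs\beta^{l-1}/n\quad(l\ge2).$$
For the last bound, use the $L^2$ norms of $\varrho_1,\varrho_2$ and the supremum norms of the other factors. By (S.8) and (S.9),
$$|\psi'+vs\psi|\le C\{s\beta|\psi|+s\beta^{k-1}+(s+nM^{-1/2})q^N\varphi(q)\}\le C\delta s^2|\psi|+C\delta^{D+1}.$$
The second inequality uses (2.2) and $s\le\delta^{-1}\le M^{1/2}\le nM^{-1/2}$.

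Let $\varpi=|\psi-e^{-vs^2/2}|$. Since $C\delta s\le v/2$, almost everywhere
$$\varpi'\le-\tfrac12vs\,\varpi+C\delta s^2e^{-vs^2/2}+C\delta^{D+1}.$$
Gronwall's inequality gives $\varpi\le C\delta s^3e^{-vs^2/4}+C\delta^{D+1}$, because $\int_0^se^{-v(s^2-t^2)/4}dt$ is bounded. This proves (S.5).

For (S.6), use $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos sx)s^{-2}ds$. For $T^*\sim\mathcal N(0,v)$ and any real $y$, it gives
$$\big|\mathbb E|T-y|-\mathbb E|T^*-y|\big|\le\int_0^\infty\varpi(s)s^{-2}ds\le C\delta^{1-\eta}.$$
Here we used $\varpi\le Cs^2$ on $[0,\delta]$, (S.5) on $[\delta,\delta^{\eta-1}]$, and $\varpi\le2$ beyond. Both variables are centered, $x_+=(|x|+x)/2$, and $v\le C_0$. Hence (S.6) follows. ∎

Define the local noise process
$$W(t)=\sqrt M\,(Q_n-\bar Q)(\theta_n+h_1t).$$

**Lemma S.2.** *For $0\le l\le3$, $y\ge0$ and every unit cube $\mathcal Q$ meeting $\{|t|\le\epsilon_0/h_1\}$,*
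$$P\Big(\sup_{\mathcal Q}|\nabla^lW|>y\Big)\le C(e^{-cy^2}+\delta^{1-\eta}).$$

**Proof.** For $t\in\mathcal Q$, each partial derivative of $W$ of fixed order, including order zero, equals $M^{-1/2}\sum(\zeta_{\mathbf i}-\mathbb E\zeta_{\mathbf i})$ with $\zeta_{\mathbf i}$ as in (S.4). By (S.1) and (S.4), $v=p^{-1}\mathbb E\zeta_{\mathbf i}^2+o(1)\ge c$, so Lemma S.1 applies.

The fundamental theorem of calculus, applied in each coordinate, gives
$$\sup_{\mathcal Q}|F|\le\sum_{\iota\in\{0,1\}^D}\int_{\mathcal Q}|\partial^\iota F|.\tag{S.10}$$
Hence $(\sup_{\mathcal Q}|F|-2^Dy)_+\le\sum_\iota\int_{\mathcal Q}(|\partial^\iota F|-y)_+$. Take $F$ to be an entry of $\nabla^lW$. By (S.6) and Markov's inequality,
$$P\Big(\sup_{\mathcal Q}|F|>2^Dy+1\Big)\le C(e^{-cy^2}+\delta^{1-\eta}).$$
Adjusting the constants completes the proof. ∎

### S3. Proof of Theorem 2.1

We work with a small $\eta<1/4$ and prove the theorem with $3\eta$ in place of $\eta$. For $|z|\le\sqrt\lambda$, define
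$$G(z)=\nabla W(z/\sqrt\lambda),\qquad J(z)=\nabla^2W(z/\sqrt\lambda),\qquad\hat\Psi(z)=-r\nabla Q_n(\theta_n+z/r).$$
Then $\hat\Psi=\Psi-G$ and $\hat\Psi'=\Psi'-J/\sqrt\lambda$. Also $\Psi(0)=0$ and $2c_0\mathrm I\preceq\Psi'\preceq C\,\mathrm I$. Thus $\Psi$ is injective on the ball, and
$$\int\pi_n\le1,\qquad\pi_n(z)+\phi_{\Omega_n}(\Psi(z))\le Ce^{-c|z|^2}.\tag{S.11}$$

Let $\chi$ be a smooth function from the symmetric matrices to $[0,1]$, equal to one for $|L|\le c_0$ and to zero for $|L|\ge2c_0$. Put
$$F_z(L)=\chi(L)\det(\Psi'(z)-L)\ge0,\qquad\tau=\delta^{1-2\eta}.$$

**Lemma S.3.** *For $|z|\le\sqrt\lambda$,*
$$\mathbb E\big[\phi_{\tau^2\mathrm I}(\hat\Psi(z))F_z(J(z)/\sqrt\lambda)\big]\le\pi_n(z)+Ce^{-c\lambda}e^{-c|z|^2}+C\delta(1+|z|).$$

**Proof.** Let $\theta=\theta_n+z/r$. Let $G^*\sim\mathcal N(0,\Omega_n)$, and let $J^*$ be an independent centered Gaussian symmetric matrix with covariance tensor
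$$p^{-1}\mathbb E[K_{\mathbf i}^2\phi''(e_{\mathbf i}(\theta))^2U_{\mathbf i}^{\otimes4}].$$
This tensor is bounded and fully symmetric. It is uniformly nondegenerate on symmetric matrices by (S.1), because $U^TLU$ is a nonzero polynomial in $u$ whenever $L\ne0$.

For a vector $a$ and a symmetric matrix $\Upsilon$, put $L=\Upsilon/\sqrt\lambda$ and $s^2=|a|^2+|L|^2$. Then $a^TG+\operatorname{tr}(LJ)=M^{-1/2}\sum(\zeta_{\mathbf i}-\mathbb E\zeta_{\mathbf i})$, where
$$\zeta_{\mathbf i}=K_{\mathbf i}\{-a^TU_{\mathbf i}\,\phi'(e_{\mathbf i}(\theta))+U_{\mathbf i}^TLU_{\mathbf i}\,\phi''(e_{\mathbf i}(\theta))\}.$$
By (S.3) and (S.4), the quantity $v$ of Lemma S.1 for this sum differs from $\mathrm{Var}\{a^TG^*+\operatorname{tr}(LJ^*)\}$ by at most
$$C\{h_1r^{-1}|z||a|^2+h_1^2|a||L|+\delta s^2\}.$$
This is $o(s^2)$ uniformly, so both quantities are at least $cs^2$. It is also at most $C\delta(1+|z|)(|a|^2+|\Upsilon|^2)$, because $h_1/r=h_1^2/\sqrt\lambda=M^{-1/2}\le\delta$.

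Apply (S.5) to the sum divided by $s$. For $s\le\delta^{\eta-1}$, we obtain
$$\big|\mathbb Ee^{ia^TG+i\operatorname{tr}(LJ)}-\mathbb Ee^{ia^TG^*+i\operatorname{tr}(LJ^*)}\big|\le C\delta(1+|z|)(1+|\Upsilon|^2)e^{-c|a|^2}+C\delta^{D+1}.\tag{S.12}$$

The Fourier transform of $\phi_{\tau^2\mathrm I}$ is $e^{-\tau^2|a|^2/2}$. That of $F_z$ is $O((1+|\Upsilon|)^{-k})$ for every $k$, uniformly in $z$ and $n$. By Fourier inversion, the cost of replacing $(G,J)$ by $(G^*,J^*)$ is bounded by the integral of the left side of (S.12) against these two weights.

The region $s\le\delta^{\eta-1}$ contributes at most $C\delta(1+|z|)+C\delta^{D+1}\tau^{-D}$, and $\tau\ge\delta$. On its complement, $|a|$ or $|\Upsilon|$ exceeds $c\delta^{\eta-1}$. The contribution there is at most
$$C\tau^{-D}\{\exp(-c\delta^{-2\eta})+\delta^{k(1-\eta)}\}$$
for any $k$, which is $O(\delta)$. Therefore the expectation in the lemma equals
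$$\phi_{\Omega_n+\tau^2\mathrm I}(\Psi(z))\ \mathbb EF_z(J^*/\sqrt\lambda)+O(\delta(1+|z|)).$$

Removing $\tau^2\mathrm I$ costs $O(\tau^2)=O(\delta)$. Gaussian tail bounds and Lemma 2.2 give $\mathbb EF_z(J^*/\sqrt\lambda)=\det\Psi'(z)+O(e^{-c\lambda})$. Now use (S.11). ∎

**Proof of part i.** Let $\rho=\min\{\sqrt\lambda,\log(1/\delta)\}$ and $\mathcal R=e^{-c\lambda}+\delta^{1-3\eta}$. Let $Z^*$ be a standard normal vector independent of the data. Define
$$\mathcal E=\Big\{\sup_{|z|\le\sqrt\lambda}|J(z)|\le c_0\sqrt\lambda,\ \ |G(0)|\le c_0\rho/2\Big\},\qquad\mathcal E'=\mathcal E\cap\{\tau|Z^*|\le\delta^{1-3\eta}\}.$$
Lemma S.2 gives $P(\mathcal E')\ge1-C\mathcal R$.

On $\mathcal E$ we have $\hat\Psi'\succeq c_0\mathrm I$. If $|y|<c_0\rho/2$ and $\rho\le|z|\le\sqrt\lambda$, then
$$z^T(\hat\Psi(z)-y)\ge c_0|z|^2-|z|(|G(0)|+|y|)>0 .$$
So the strictly concave function $r^2Q_n(\theta_n+z/r)+y^Tz$ attains its maximum over $|z|\le\sqrt\lambda$ at a point with $|z|<\rho$. This point is the unique solution of $\hat\Psi(z)=y$. Taking $y=0$ proves the first assertion. On $\mathcal E'$, let $\tilde Z$ be the solution for $y=\tau Z^*$. Then
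$$|\tilde Z-Z_n|\le\delta^{1-3\eta}/c_0.\tag{S.13}$$

Set $\nu(A)=P(\mathcal E',\tilde Z\in A)$ for Borel $A$, and let $A_\rho=A\cap\{|z|<\rho\}$. Condition on the data and change variables to get
$$\nu(A)\le\mathbb E\Big[1_{\mathcal E}\int_{\hat\Psi(A_\rho)}\phi_{\tau^2\mathrm I}\Big]=\int_{A_\rho}\mathbb E\big[1_{\mathcal E}\,\phi_{\tau^2\mathrm I}(\hat\Psi(z))\det\hat\Psi'(z)\big]dz .$$
Since $1_{\mathcal E}\det\hat\Psi'(z)\le F_z(J(z)/\sqrt\lambda)$, Lemma S.3 gives
$$\nu(A)\le\int_A\pi_n+Ce^{-c\lambda}+C\delta(1+\rho)^{D+1}\le\int_A\pi_n+C\mathcal R .$$
Apply this also to the complement of $A$, and use $\nu(\mathbb R^D)\ge1-C\mathcal R$ and $\int\pi_n\le1$. It follows that $|\nu(A)-\int_A\pi_n|\le C\mathcal R$ for every Borel $A$.

Finally, let $A$ be convex. By (S.13), on $\mathcal E'$ the events $Z_n\in A$ and $\tilde Z\in A$ can differ only if $\tilde Z$ is within $\delta^{1-3\eta}/c_0$ of $\partial A$. By (S.11) and the Gaussian boundary bound, this neighborhood has $\pi_n$-mass at most $C\mathcal R$. Its $\nu$-mass is therefore at most $C\mathcal R$ too. ∎

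**Proof of part ii.** Put $\Lambda(z)=H_n^{-1}\Psi(z)$, so that $\pi_n=\phi_{V_n}(\Lambda)\det\Lambda'$ on $|z|\le\sqrt\lambda$. There $|z|/r\le h_1\to0$. Hence (S.2) gives, uniformly,
$$\Lambda(z)=z+r^{-1}B(z)+o(|z|^2/r),\qquad\Lambda'(z)=\mathrm I+r^{-1}B'(z)+o(|z|/r).$$
In particular $|\Lambda(z)-z|\le|z|/2$. Since $r\to\infty$ and $V_n\to V$, Taylor's formula yields
$$\big|\pi_n-\phi_{V_n}-r^{-1}(B^T\nabla\phi_V+\phi_V\operatorname{div}B)\big|\le o(r^{-1})\,e^{-c|z|^2}$$
on this ball. Outside it, the left side has integral $O(e^{-c\lambda})$. Integrate and apply part i. ∎

**Proof of (2.3).** With probability tending to one, $\Psi(Z_n)=\nabla W(Z_n/\sqrt\lambda)$, and $Z_n=O_p(1)$. By Lemma S.2 with $l=3$,
$$H_nZ_n+O_p(r^{-1})=G(0)+\lambda^{-1/2}J(0)Z_n+O_p(\lambda^{-1}).$$
Here $G(0)=r\nabla Q_n(\theta_n)$ and $\sqrt\lambda/r\to0$. By (S.5) and the variance calculation in Lemma S.3, $(G(0),J(0))$ converges in law to an independent nondegenerate Gaussian pair. This gives (2.3). ∎

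### S4. Proofs of Theorem 2.2 and Corollary 2.1

**Part i.** For symmetric $K$, both $S$ and $V$ are block diagonal, and the first coordinate of $B(z)$ is $\kappa z^TSz/2$. Write $z=(z_0,z_*)$ and apply Theorem 2.1 to $A=\{z_0\le\sigma_ny\}$. The divergence theorem gives
$$\int_A\operatorname{div}(\phi_VB)=\frac\kappa2\int_{z_0=\sigma_ny}z^TSz\,\phi_V(z)\,dz_*=\frac{\kappa}{2\sigma}\{\sigma^2(y^2-1)+\operatorname{tr}(SV)\}\phi(y)+o(1),$$
uniformly in $y$.

**Part ii.** On the scale of part i, a normal distribution function has the form $\Phi(a+(1+b)y)$. Only those within $C/r$ of $\Phi$ matter for the infimum. Evaluating at $y=0$ and $y=1$ shows that then $a,b=O(1/r)$. Such a function equals $\Phi(y)+(a+by)\phi(y)+O(r^{-2})$, uniformly in $y$. The required limit is therefore
$$\frac{|\kappa|\sigma}2\inf_{a,b}\sup_y|y^2+by-a|\,\phi(y).$$
The supremum is convex and even in $b$, so we may take $b=0$, and then clearly $a\ge0$. It then equals $\phi(0)\max(a,2e^{-1-a/2})$, which is smallest at $a=2\omega$.

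**Part iii.** After the cutoff, (S.1) defines $\bar Q$ and $\Omega$ as $C^5$ functions of $(\theta-\theta_0,h_1,h_2)$ near the origin, including negative $h_1$ and $h_2$. By the implicit function theorem, $\theta_n-\theta_0$ is $C^4$ in $(h_1,h_2)$, and $\sigma_n^2$ is $C^3$.

The substitution $s\mapsto-s$ shows that both are even in $h_1$. The substitution $u\mapsto-u$ shows that changing the sign of $h_2$ only changes the sign of the slope coordinates. Hence $\theta_{n,0}$ and $\sigma_n^2$ are even in each bandwidth. Taylor's formula and Lemma 2.1 give
$$\theta_{n,0}=m(\mathbf x)+b_{n,0}+O(h_1^4+h_2^4),\qquad\sigma_n^2=\sigma^2+O(h_1^2+h_2^2).$$
As $h_1^2+h_2^2=O(1/r)$, the standardized location and scale change by $O(1/r)$. The claim follows from part i. ∎

**Proof of Corollary 2.1.** Write $h=h_1$, so that $h^2\le C/r$. Take $q=\lceil h^{-(1-\epsilon)/N}\rceil$ with $\epsilon>0$ small. We bound the three terms of (2.2).

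- Since $\sqrt M=r/h$, the first is $O(h^\epsilon/r)$.
- Since $\mu/N>3d+9$, we have $n\varphi(q)\le Ch^{(1-\epsilon)\mu/N-d-7}\le Ch^{(2+\epsilon)D}$.
- The third has order $h^{(d+1)(1-2N/\mu)+\gamma(1-N/\mu)}$. The exponent exceeds $d+1/3>2$ if $d\ge2$. It exceeds $5/3+11/24>2$ if $d=1$ and $\gamma\ge1/2$.

Thus $\delta\le Ch^\epsilon/r\le Cr^{-1-\epsilon/2}$. Also $e^{-c\lambda}=o(1/n)=o(1/r)$. So $\mathcal R_n=o(1/r)$ for small $\eta$, and Theorems 2.1 and 2.2 apply. ∎

### S5. Proof of Theorem 2.3

Fix $0<\epsilon<a\eta/(2D)$. We will use $M^{-1/2}\le\delta\le n^{-a}$, $1/n\le\delta$ and $h_1\ge cn^{-1/5}$.

*Step 1: a moment bound.* Let $\zeta_{\mathbf i}=\zeta(Y_{\mathbf i},\mathbf X_{\mathbf i})$ satisfy $|\zeta_{\mathbf i}|\le C$ and $\mathbb E|\zeta_{\mathbf i}|\le Cp$. Put $\xi_{\mathbf i}=M^{-1/2}(\zeta_{\mathbf i}-\mathbb E\zeta_{\mathbf i})$. Split $I_n$ into $l^N$ residue classes modulo $l=\lceil n^{\epsilon/(2N)}\rceil$.

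Expand the $2k$th moment of the sum over one class. Each of its at most $n^{2k}$ terms differs from its value under independence by at most $C\varphi(l)$. By C6 and Rosenthal's inequality, this moment is bounded. Minkowski's inequality then gives
$$\Big\|\sum\xi_{\mathbf i}\Big\|_{2k}\le C_kn^{\epsilon/2}\qquad\text{for every }k.\tag{S.14}$$
Because $g$ is bounded, this applies to $W(t)$ and its derivatives at every $t\in\mathbb R^D$. Let $a_1=2+2/a$. By (S.10) and a union bound over polynomially many cubes, with probability $1-O(1/n)$,
$$\sup_{|\theta|\le n^{a_1}}\sqrt M\,|Q_n(\theta)-\bar Q(\theta)|\le n^\epsilon.\tag{S.15}$$
On this event, $Q_n(\theta_n)=f(\mathbf x)g_0+o(1)$.

*Step 2: the region $|\theta-\theta_n|\ge\epsilon_0$.* For unit vectors $v$ and $y>0$,
$$\mathrm{Leb}\{u\in\operatorname{supp}K:|v^TU|\le y\}\le Cy.\tag{S.16}$$
Indeed, for small $y$ this set is empty unless the slope part of $v$ is bounded away from zero, and then it lies in a slab of width $Cy$.

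So in the present region, $|(\theta-\theta_0)^TU|\ge c$ on a set of $K$-mass at least $1/2$. By (S.1), C2 and C6, $\bar Q(\theta)\le f(\mathbf x)g_0-c$. On the event (S.15), it follows that $Q_n(\theta)<Q_n(\theta_n)$ if also $|\theta|\le n^{a_1}$.

Now let $|\theta|>n^{a_1}$ and $v=\theta/|\theta|$. With probability $1-O(1/n)$, every site with $K_{\mathbf i}\ne0$ has $|Y_{\mathbf i}|\le n^{2/a}$. The sites with $|v^TU_{\mathbf i}|>1/n$ then contribute at most $Cn\phi(n)$ to $Q_n(\theta)$. The other sites contribute at most
$$CM^{-1}\max_{v'}\mathrm{Card}\{\mathbf i:K_{\mathbf i}\ne0,\ |v'^TU_{\mathbf i}|\le C/n\},$$
where $v'$ ranges over a $1/n$-net of the sphere of polynomial size. By (S.14) and (S.16), this is at most $C/(nh_1)+n^\epsilon M^{-1/2}=o(1)$ with probability $1-O(1/n)$. Again $Q_n(\theta)<Q_n(\theta_n)$.

*Step 3: the remaining region.* For $|t|\le\epsilon_0/h_1$, Lemma 2.1 shows that $Q_n(\theta_n+h_1t)\ge Q_n(\theta_n)$ requires
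$$|W(t)|+|W(0)|\ge c_0\sqrt\lambda\,|t|^2 .$$
On the event (S.15), this is impossible for $|t|\ge n^\epsilon$. For $j\le n^\epsilon$, cover the shell $j\le|t|\le j+1$ by $Cj^{D-1}$ unit cubes and apply Lemma S.2 with $\eta/2$.

Combining the three steps, for each integer $j_0\ge1$ we have $Q_n(\theta)<Q_n(\theta_n)$ for all $|\theta-\theta_n|\ge j_0h_1$, except with probability at most
$$C\sum_{j\ge j_0}j^{D-1}e^{-c\lambda j^4}+Cn^{D\epsilon}\delta^{1-\eta/2}+\frac Cn\le Ce^{-c'\lambda j_0^4}+C\delta^{1-\eta}.\tag{S.17}$$
The constants do not depend on $j_0$. Taking $j_0=1$ and using Theorem 2.1(i) gives $P(\check\theta\ne\hat\theta)\le C\mathcal R_n$, and hence the upper bound.

*Step 4: the lower bound.* Let $A=\{|z|\le j_0\sqrt\lambda\}$. The probability that $r(\check\theta-\theta_n)\notin A$ is bounded by (S.17). The $\mathcal N(0,V_n)$ probability of the complement of $A$ is at least $c_1e^{-C_1\lambda j_0^2}$. Since $\liminf\lambda>0$, we can fix $j_0$ so large that
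$$Ce^{-c'\lambda j_0^4}\le\tfrac12c_1e^{-C_1\lambda j_0^2}$$
for all large $n$. This proves the lower bound. The last assertion follows because $\delta$ and $r^{-1}=(\lambda M)^{-1/4}$ are both bounded by negative powers of $n$. ∎

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Almudevar, A., Field, C., and Robinson, J. (2000). The Density of Multivariate M-Estimates. *The Annals of Statistics*, 28, 275-297.

Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Chen, Y. C., Genovese, C. R., Tibshirani, R. J., and Wasserman, L. (2016). Nonparametric Modal Regression. *The Annals of Statistics*, 44, 489-514.

Dabo-Niang, S., Ould-Abdi, S., Ould-Abdi, A., and Diop, A. (2014). Consistency of a Nonparametric Conditional Mode Estimator for Random Fields. *Statistical Methods & Applications*, 23, 1-39.

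Eddy, W. F. (1980). Optimum Kernel Estimators of the Mode. *The Annals of Statistics*, 8, 870-882.

Field, C. (1982). Small Sample Asymptotic Expansions for Multivariate M-Estimates. *The Annals of Statistics*, 10, 672-689.

Geshkovski, B., Rigollet, P., and Sun, Y. (2024). On the Number of Modes of Gaussian Kernel Density Estimators. arXiv:2412.09080.

Green, A. and Taylor, J. (2025). Inference for Location and Height of Peaks of a Standardized Field after Selection. Preprint.

Guyon, X. and Richardson, S. (1984). Vitesse de Convergence du Théorème de la Limite Centrale pour des Champs Faiblement Dépendants. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 66, 297-314.

Lahiri, S. N. and Sun, S. (2009). A Berry–Esseen Theorem for Sample Quantiles under Weak Dependence. *The Annals of Applied Probability*, 19, 108-126.

Parzen, E. (1962). On Estimation of a Probability Density Function and Mode. *The Annals of Mathematical Statistics*, 33, 1065-1076.

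Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Shao, Q.-M. and Zhang, Z.-S. (2022). Berry–Esseen Bounds for Multivariate Nonlinear Statistics with Applications to M-Estimators and Stochastic Gradient Descent Algorithms. *Bernoulli*, 28, 1548-1576.

Skovgaard, I. M. (1990). On the Density of Minimum Contrast Estimators. *The Annals of Statistics*, 18, 779-789.

Tikhomirov, A. N. (1980). On the Convergence Rate in the Central Limit Theorem for Weakly Dependent Random Variables. *Theory of Probability and Its Applications*, 25, 790-809.

Wang, T. and Yao, W. (to appear). Nonparametric Spatial Modeling towards the Mode. *Statistica Sinica*, doi:10.5705/ss.202024.0339.

Yao, W. and Xiang, S. (2016). Nonparametric and Varying Coefficient Modal Regression. arXiv:1602.06609.

Yuan, Z. and Spindler, M. (2022). Bernstein-type Inequalities and Nonparametric Estimation under Near-Epoch Dependence. arXiv:2208.11433.

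Zhang, T., Kato, K., and Ruppert, D. (2023). Bootstrap Inference for Quantile-based Modal Regression. *Journal of the American Statistical Association*, 118, 122-134.
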